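# Long Steps Can Break the Spectral Gap Barrier of Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient tracking the step-size does not multiply the weight matrix, so it is not evident that a step-size rule can accelerate communication. We show that it can. Our main result concerns strongly convex quadratic costs, with dimension $d$ and condition number $\kappa$, on any connected graph with $n$ nodes and diameter $\Delta$. We use sufficiently small fixed weights concentrated on a spanning tree. Each node computes a periodic sequence of positive scalar steps from the eigenvalues of its own Hessian, its place in the tree and a few common parameters. The unmodified method then converges R-linearly, with factor $1/2$ per $O(d\Delta\sqrt\kappa\,\log(2\kappa)\log n)$ iterations.

In contrast, for lazy symmetric weights with spectral gap $\gamma$, every rule with steps in $[0,1/\mu]$, where $\mu$ is the strong convexity modulus, needs $\Omega(1/\gamma)$ iterations in the worst case. We also break this barrier with prescribed lazy weights in two cases. For average consensus, common predetermined steps attain order $\gamma^{-1/2-\eta}$, for any $\eta>0$, under any upper safeguard above $2/\mu$, and this threshold is sharp. For general smooth strongly convex costs, the dependence on $\gamma$ becomes logarithmic if the small Laplacian eigenvalues form one well-separated cluster. All results assume exact arithmetic.

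## 1 Introduction

Let $n\ge2$ nodes be joined in a connected network, and let node $i$ hold a $\mu$-strongly convex, $L$-smooth function $f_i:\mathbb R^d\to\mathbb R$. By exchanging messages with their neighbors, the nodes are to find the minimizer of

$$f(y)=\sum_{i=1}^n f_i(y).\tag{1}$$

The cost of doing so depends on the condition number $\kappa=L/\mu$ and on the network. The latter usually enters through the spectral gap $\gamma$ of the weight matrix.

*Gradient tracking* [12, 14] is a standard exact method for (1), and its dependence on $\gamma$ has been studied closely, e.g., [10]. Its exact worst-case rate with a constant step is found in [17]. For a variant of the method and scalar quadratics with equal curvatures, the optimal constant step is found in [19]. These results give iteration counts of order $1/\gamma$ or worse. The order $1/\sqrt\gamma$ is attained by modified methods, which use Chebyshev gossip and momentum [15, 16]. For averaging, one can also multiply the Laplacian by time-varying gains [20].

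*Spectral-like step-sizes* were introduced into gradient tracking by Jakovetić, Krejić and Krklec Jerinkić [9]. Their Distributed Spectral Gradient method (DSG) leaves the recursion unchanged and lets each node pick its step in the manner of Barzilai and Borwein [4]. They observe speedups with wide safeguards, but prove convergence only for small and nearly equal steps. Later works treat time-varying networks [11] and other local rules [6, 7]. In centralized optimization, step-sizes alone are known to improve the order of the iteration count [1, 3, 13, 21]. We know of no such result for the dependence of gradient tracking on the network.

The aim of this paper is to find out whether step-sizes can improve that dependence, and what safeguards allow it. For symmetric weights $W\succeq I/2$ we prove the following.

1. **The diameter can replace the gap** (Theorem 4.1). For quadratic costs on any connected graph, a period of $O(d\Delta\sqrt\kappa\log(2\kappa)\log n)$ iterations contracts the error by $1/2$ in a suitable norm. This requires specially chosen small weights, long steps, and that each node know the eigenvalues of its own Hessian. No method can reach arbitrary accuracy in fewer than $\Delta$ rounds. Thus, for fixed $d$ and $\kappa$, the dependence on the network is optimal up to logarithms.
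2. **Safeguards create a barrier** (Theorem 4.2). On every network there is an instance on which any steps in $[0,1/\mu]$ need $\Omega(1/\gamma)$ iterations, however they vary over nodes and time. This covers all local Barzilai–Borwein steps. It also covers DSG with the upper safeguard $c/L$ suggested in [9], whenever $\kappa\ge c$.
3. **A sharp threshold for consensus** (Theorem 4.3). For average consensus with prescribed weights, common steps attain order $\gamma^{-1/2-\eta}$ under any upper safeguard above $2/\mu$. Under the safeguard $2/\mu$ they need order $1/\gamma$.
4. **Bottlenecks cost only a logarithm** (Theorem 4.4). Suppose the small eigenvalues of $I-W$ form one well-separated cluster, with known bounds. For general twice continuously differentiable costs, two long steps per period then replace $1/\gamma$ by $\log(1/\gamma)$. The remaining factors are polynomial in $\kappa$ and the cluster parameters.

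Section 2 fixes the model. Section 3 constructs the steps for the main result, and Section 4 contains the four theorems. Examples are given in Section 5, and Section 6 concludes.

## 2 Model and preliminaries

### 2.1 Optimization and network models

**Assumption A1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $0<\mu\le L$.

**Assumption A2.** The graph is undirected, simple and connected. Its diameter is $\Delta$.

**Assumption A3.** The matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries are positive exactly on the edges, and $W\succeq I/2$.

The last condition can always be met by passing to $(3I+W)/4$, which divides the gap by four. Put $\Lambda=I-W$, and let $\gamma\in(0,1/2]$ be its smallest nonzero eigenvalue. Let $J=\mathbf 1\mathbf 1^T/n$. We identify an $n\times n$ matrix with its Kronecker product with the $d\times d$ identity. Let $y^*$ minimize (1), and put $x^*=\mathbf 1\otimes y^*$ and $F(x)=\sum_if_i(x_i)$.

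### 2.2 Gradient tracking with variable step-sizes

All our results concern the recursion of [9]:

$$x^{k+1}=Wx^k-D_ku^k,\qquad u^{k+1}=Wu^k+\nabla F(x^{k+1})-\nabla F(x^k).\tag{2}$$

Here $u^0=\nabla F(x^0)$, and $D_k=\operatorname{diag}(\alpha_1^kI,\dots,\alpha_n^kI)$ holds the steps. We measure the error by

$$\varepsilon_k=\|x^k-x^*\|+\|u^k\|/L.$$

With periodic steps, one iteration increases $\varepsilon_k$ by at most a bounded factor. Geometric decay from period to period therefore gives R-linear convergence. Dividing the costs by a constant and multiplying the steps by it leaves $x^k$ unchanged, so we may normalize $\mu$ or $L$.

As in [8, 9], define the primal and dual errors $e^k=x^k-x^*$ and $t^k=u^k-\nabla F(x^k)+\nabla F(x^*)$. Then $Jt^k=0$ and

$$e^{k+1}=We^k-D_ku^k,\qquad t^{k+1}=t^k-\Lambda u^k.\tag{3}$$

For quadratic costs with Hessians $H_i$, let $H=\operatorname{diag}(H_1,\dots,H_n)$. Then $e^k=H^{-1}(u^k-t^k)$, and (2) gives

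$$u^{k+1}=(I-HD_k)u^k-(\Lambda+H\Lambda H^{-1})u^k+H\Lambda H^{-1}t^k.\tag{4}$$

### 2.3 Chebyshev step-sizes

We use the following classical fact [21]. For $0<a<b$ and $k\ge1$, the normalized Chebyshev polynomial $q$ of degree $k$ for $[a,b]$ has $k$ roots in $(a,b)$ and satisfies

$$q(0)=1,\qquad |q(z)|\le2\exp\big(-2k\sqrt{a/b}\big)\quad\text{for }z\in[a,b].\tag{5}$$

## 3 Spectral step-sizes for quadratic costs

### 3.1 The algorithm

In this section the costs are quadratic. Fix a breadth-first spanning tree. Its nodes fall into at most $\Delta+1$ *levels*, according to their distance from the root. Give weight $\theta$ to the tree edges and $\theta^2$ to all other edges. For small $\theta>0$, A3 holds and

$$\Lambda=\theta\mathcal L+O(\theta^2),$$

where $\mathcal L$ is the unweighted Laplacian of the tree.

We would like to perform the update $t\leftarrow t-\beta(I-J)H^{-1}t$, whose conditioning does not depend on the network. By (3) and (4), $t$ is both read and changed through a Laplacian. We shall use $u$ as a workspace in which these two Laplacians are inverted.

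Let $P_{ij}=1$ if $i$ is the parent of $j$, and $P_{ij}=0$ otherwise. The matrix $U=(I-P)^{-1}$ forms sums over subtrees. Let $S$ be the diagonal matrix of subtree sizes, and let $Z$ be the identity with the root entry replaced by zero. Then $\mathcal L=(I-P)Z(I-P^T)$. Hence

$$R:=U^TU\mathcal L=U^TZ(I-P^T)$$

subtracts the value at the root from every entry.

The entries of $S^{-1}Uz$ are the subtree averages of $z$, and the root entry is the global average. It follows that $(I-P)SRS^{-1}U=I-J$. Therefore

$$Y:=(I-P)\,S\,U^TZ(I-P^T)\,S^{-1}\,U\,U^TU\quad\text{satisfies}\quad Y\mathcal L=(I-J)R=I-J.\tag{6}$$

A *cycle* with parameter $\beta$ consists of the operations

$$u\leftarrow0;\quad u\leftarrow u+\mathcal LH^{-1}t;\quad u\leftarrow\tilde Y^T\tilde Yu;\quad t\leftarrow t-\beta\mathcal Lu;\quad u\leftarrow0,\tag{7}$$

where $\tilde Y$ is the approximation of $Y$ given in Lemma 3.2. One period of the algorithm has $\lceil4\sqrt\kappa\rceil$ cycles. Their parameters are the reciprocals of the roots of the Chebyshev polynomial of that degree for $[1/(4L),9/(4\mu)]$.

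The nodes execute only (2). We now choose steps whose effect tends to (7) as $\theta\to0$.

### 3.2 Step-size derivation

A *program* is a finite sequence of step matrices that depend on $\theta$. Its length must be independent of $\theta$, and its steps must be positive for small $\theta$. A program *realizes* a linear map of $(u,t)$ if its transfer matrix under (3)–(4) tends to that map as $\theta\to0$. Concatenating programs realizes the composition of their maps. Computing with two registers in such a limit is similar in spirit to [5].

A *local function* is a matrix $\operatorname{diag}(b_1(H_1),\dots,b_n(H_n))$, where $b_i$ is a real function on the spectrum of $H_i$. We work in a basis of eigenvectors of the $H_i$, so that all local functions are diagonal.

A step $\alpha$ at node $i$ contributes the *factor* $I-\alpha H_i$ to (4). Let $a>0$, and let $m$ be a function with no zero on the spectrum of $H_i$. Node $i$ uses four moves.

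* **Idle** is the step $\theta$. Its factor is $I+o(1)$.
* **Up**$(a)$ is the step $\theta^{-a}$. Its factor is $\theta^{-a}(-H_i+o(1))$.
* **Down**$(a,m)$ takes, for each distinct eigenvalue $h$ of $H_i$ in increasing order, the step
$$\frac{1-\theta^ac_h}{h},\qquad c_h=\frac{m(h)}{\prod_{h'\ne h}(1-h/h')}.$$
The product runs over the other distinct eigenvalues. The move is padded with idle steps to length $d$. Its total factor is $\theta^a(m(H_i)+o(1))$.
* **Set**$(m)$ is Down$(1/4,-m/h)$ followed by Up$(1/4)$. Its total factor is $m(H_i)+o(1)$.

**Lemma 3.1.** *Each of the following maps is realized by a program of length $O(d)$. A variable that is not assigned is unchanged.*

*(i) $u_i\leftarrow\beta_iu_i$ for all $i$, with any real $\beta_i$.*

*(ii) $u\leftarrow u+\mathcal LH^{-1}t$.*

*(iii) $t\leftarrow t-\beta\mathcal Lu$, with any $\beta\ne0$.*

*(iv) $u\leftarrow u+c(XH+HX)b\,u$, with any local functions $b,c$. Here two adjacent levels are designated as senders and receivers. The entry $X_{ij}$ is $1$ if receiver $i$ and sender $j$ share a tree edge, and $0$ otherwise.*

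**Proof.** Count time from the start of the program. Put $A_k=\prod_{j<k}(I-HD_j)$ and $v^k=A_k^{-1}u^k$. Every diagonal entry of $A_k$ has the form $\theta^a(\xi+o(1))$ with $\xi\ne0$. Call $a$ its *order*. By (3)–(4),

$$\begin{aligned}v^{k+1}&=v^k-A_{k+1}^{-1}(\Lambda+H\Lambda H^{-1})A_k\,v^k+A_{k+1}^{-1}H\Lambda H^{-1}\,t^k,\\ t^{k+1}&=t^k-\Lambda A_k\,v^k.\end{aligned}$$

Consider a column that has order $a$ in $A_k$ and a row that has order $a'$ in $A_{k+1}$. The corresponding entries of the three coupling matrices are, respectively,

$$O(\theta^{1+a-a'}),\qquad O(\theta^{1-a'}),\qquad O(\theta^{1+a}).\tag{8}$$

An entry has a finite limit if its exponent is zero, and it tends to zero if its exponent is positive. No exponent below is negative, so we may pass to the limit in each iteration separately.

(i) Node $i$ performs Set$(\beta_i)$ if $\beta_i\ne0$. Otherwise it performs Down$(1/4,1)$ and one idle step. All orders lie in $[0,1/4]$, so all couplings vanish.

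The remaining programs end with a Set move that restores $A_k=I+o(1)$. Thus $u$ and $v$ agree in the limit at the end. Let $j\in\{0,1\}$.

(ii) Let $c$ be an invertible local function. All nodes perform Set$(1/c)$, Down$(1/2,1)$ twice, $j$ idle steps, and Up$(1/2)$ twice. The orders lie in $[0,1]$, and any two orders at consecutive times differ by at most $1/2$. Only the second coupling in (8) survives. In the limit, $t$ is constant and $v$ increases by

$$\Big(\sum_k\lim_{\theta\to0}\theta A_{k+1}^{-1}\Big)H\mathcal LH^{-1}t=(p+jI)\,c\,H\mathcal LH^{-1}t.$$

Here $p$ is a local function independent of $c$ and $j$. Run this program with $(j,c)=(1,H^{-1})$ and then with $(0,-H^{-1})$. The terms containing $p$ cancel, which gives (ii).

(iii) All nodes perform Set$(\beta/h^2)$, Up$(1/2)$ twice, $j$ idle steps, and Down$(1/2,1)$ twice. The orders lie in $[-1,1/4]$ and again differ by at most $1/2$ at consecutive times. Only the third coupling survives. It changes $t$ by $-\beta\mathcal L(p+jI)v$, where $p$ is independent of $\beta$ and $j$. Run the program with parameters $(1,\beta)$ and then $(0,-\beta)$.

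(iv) First let $b$ and $c$ be invertible. The program has four stages, and nodes that are not mentioned stay idle.

1. The receivers perform Set$(1/c)$, and the senders perform Set$(-b)$.
2. The receivers perform Down$(1/2,1)$.
3. The senders perform Up$(1/2)$, $j$ idle steps, and Down$(1/2,1)$.
4. The receivers perform Up$(1/2)$.

Receiver orders lie in $[0,1/2]$, sender orders lie in $[-1/2,1/4]$, and all other orders are zero. Only the first coupling survives. It does so only during stage 3, in receiver rows and sender columns. On that block $\mathcal L$ equals $-X$.

The senders' part of $v$ is constant in the limit, so the contributions of the iterations add up to

$$c\,(X+HXH^{-1})\,H(p+jI)\,b\,v=c\,(XH+HX)(p+jI)\,b\,v,$$

where $p$ is independent of $b$, $c$ and $j$. Running the program with $(1,b)$ and then $(0,-b)$ gives (iv).

For fixed $X$, the increments in (iv) add under composition, because no node is both a sender and a receiver. They are bilinear in $(b,c)$, and every local function is a difference of two invertible ones. Invertibility can therefore be dropped. $\square$

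The messages in (iv) are distorted by the Hessians at both ends of an edge. We remove the distortion with the identity underlying the ADI iteration for Lyapunov equations [18]. No node needs to know a neighbor's Hessian.

**Lemma 3.2.** *There is a matrix $\tilde Y$ with $\|\tilde Y\mathcal L-(I-J)\|\le1/2$ such that $u\leftarrow\tilde Yu$ and $u\leftarrow\tilde Y^Tu$ are realized by programs of length $O(d\Delta\log(2\kappa)\log n)$.*

**Proof.** For positive shifts $s_1,\dots,s_m$, put

$$\Phi_0=I,\qquad c_r=\Phi_{r-1}(H+s_rI)^{-1},\qquad\Phi_r=c_r(H-s_rI).$$

Then

$$\Phi_{r-1}X\Phi_{r-1}-\Phi_rX\Phi_r=2s_r\,c_r(XH+HX)c_r.$$

Summing over $r$ shows that $m$ applications of (iv) realize $u\leftarrow u\pm(X-\Phi X\Phi)u$, where $\Phi=\Phi_m$.

Let the shifts cycle through $2^j\mu$, $0\le j\le\lceil\log_2\kappa\rceil$. Every $h\in[\mu,L]$ is within a factor two of one of these shifts, and for that shift $|h-s|/(h+s)\le1/3$. For all other shifts the ratio is at most $1$. Thus, for $\delta\le1/2$, we obtain $\|\Phi\|^2\le\delta$ with $m=O(\log(2\kappa)\log(1/\delta))$.

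Put $\tilde P=P-\Phi P\Phi$. Sending from children to parents with the plus sign, starting at the deepest level, realizes $(I-\tilde P)^{-1}$. Reversing the order and the sign realizes $I-\tilde P$. The transposes are obtained by exchanging senders and receivers and reversing the order. The diagonal factors in (6) are realized by (i).

Define $\tilde Y$ by replacing $P$ with $\tilde P$ everywhere in (6), including in $U$. Both $\tilde Y$ and $\tilde Y^T$ are then realized in $O(d\Delta m)$ iterations.

The $(i,j)$ blocks of $(I-\tilde P)^{-1}$ and $U$ are zero unless $j$ lies in the subtree of $i$. In that case the second is $I$, and the first is a product of at most $n$ matrices within $\delta$ of $I$. For $n\delta\le1$ this gives

$$\|(I-\tilde P)^{-1}-U\|\le2n^2\delta,\qquad\|\tilde P-P\|\le n\delta.$$

The matrix $\mathcal L$ and the nine factors of $Y$ have norms at most $2n$. By (6), it suffices to take $\delta=(2n)^{-C}$ with a large absolute constant $C$. $\square$

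## 4 Convergence results

### 4.1 Quadratic costs on arbitrary graphs

**Theorem 4.1.** *Let A1 and A2 hold, and let the costs be quadratic. Use the weights and steps of Section 3, with $\theta>0$ sufficiently small, depending on the graph and the Hessians. The steps are positive and periodic. Their period does not depend on $\theta$ and satisfies*

$$N\le C\,d\,\Delta\sqrt\kappa\,\log(2\kappa)\log n.$$

*For every $x^0$ and $j\ge0$, the iterates of (2) satisfy $\varepsilon_{jN}\le C\kappa\,2^{-j}\varepsilon_0$. The constant $C$ is absolute. The steps of node $i$ depend only on the eigenvalues of $H_i$, its level, its subtree size, and the common numbers $n,d,\Delta,\mu,L,\theta$.*

**Proof.** By Lemmas 3.1 and 3.2, the cycle (7) is realized in $O(d\Delta\log(2\kappa)\log n)$ iterations. The programs use only the stated information. The cycle is the map

$$(u,t)\mapsto(0,\;t-\beta\,\Pi H^{-1}t),\qquad\Pi=(\tilde Y\mathcal L)^T(\tilde Y\mathcal L).$$

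Let $\mathcal T=\ker J$, which is also the range of $\mathcal L$. The matrix $\Pi$ vanishes on $\mathcal T^\perp$. By Lemma 3.2, its eigenvalues on $\mathcal T$ lie in $[1/4,9/4]$. The compression of $H^{-1}$ to $\mathcal T$ has eigenvalues in $[1/L,1/\mu]$. Thus, on $\mathcal T$, the operator $\Pi H^{-1}$ is self-adjoint for $\langle\cdot,H^{-1}\cdot\rangle$ and has spectrum in $[1/(4L),9/(4\mu)]$.

One period realizes $(u,t)\mapsto(0,q(\Pi H^{-1})t)$, where $q$ is the Chebyshev polynomial of Section 3.1. Equip $\mathbb R^{nd}\times\mathcal T$ with the norm

$$\|(u,t)\|_*^2=\langle u,H^{-1}u\rangle+\langle t,H^{-1}t\rangle.$$

By (5), the realized map has norm at most $2e^{-8/3}<1/4$. This space is invariant under (3)–(4) for every $\theta$. Hence, for small $\theta$, the actual transfer matrix of a period has norm at most $1/2$ on it.

Finally, $e=H^{-1}(u-t)$ gives

$$\varepsilon_k\le3\mu^{-1/2}\|(u^k,t^k)\|_*,\qquad\|(u^0,t^0)\|_*\le2L\mu^{-1/2}\varepsilon_0,$$

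and the bound follows. $\square$

The proof shows that $d$ may be replaced by the largest number of distinct eigenvalues of a local Hessian. For the scalar quadratics used to derive DSG in [9], the only eigenvalue is the local Barzilai–Borwein coefficient.

### 4.2 The barrier for safeguarded steps

**Theorem 4.2.** *Let A2 and A3 hold, and let $\phi\in\mathbb R^{nd}$ be a unit vector with $\Lambda\phi=\gamma\phi$. Take $f_i(y)=\frac\mu2\|y-\phi_i\|^2$ and $x^0=\phi$. Suppose that either*

*(a) $0\le\alpha_i^k\le1/\mu$ for all $i,k$; or*

*(b) the steps are common to all nodes and lie in $[0,2/\mu]$.*

*Then $\|x^k-x^*\|\ge\frac12\|x^0-x^*\|$ whenever $k+1\le1/(50\gamma)$.*

**Proof.** Normalize $\mu=1$. Then $x^*=0$, $u^k=e^k+t^k$, $u^0=0$ and $t^0=-\phi$. Put $\omega_k=\langle\phi,u^k\rangle$ and $\tau_k=-\langle\phi,t^k\rangle$. We have $\tau_{k+1}=\tau_k+\gamma\omega_k$ and $\langle\phi,e^k\rangle=\tau_k+\omega_k$. It suffices to show that this last quantity is at least $1/2$.

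(a) Drop the index $k$, and mark the next iterate by a prime. Put $p=D_ku$ and $v=\Lambda e+p$, so that $e'=e-v$ and $u'=Wu-v$. Expanding in an eigenbasis of $W$, with $t=u-e$, gives

$$\begin{aligned}\langle u',Wu'\rangle+\|t'\|^2-\langle u,Wu\rangle-\|t\|^2&=-\|\Lambda^{1/2}((I+W)u-v)\|^2+\|v\|^2-2\langle u,p\rangle,\\ \langle e',\Lambda e'\rangle-\langle e,\Lambda e\rangle&=-\langle v,(I+W)v\rangle+2\langle v,p\rangle.\end{aligned}$$

Let $V=\langle u,Wu\rangle+\|t\|^2+\frac43\langle e,\Lambda e\rangle$. Since $I+W\succeq\frac32I$ and $\|p\|^2\le\langle u,p\rangle$,

$$V'-V\le-\|v\|^2+\tfrac83\langle v,p\rangle-2\langle u,p\rangle\le\tfrac{16}9\|p\|^2-2\langle u,p\rangle\le0.$$

Hence $\omega_k^2/2+\tau_k^2\le1+4\gamma/3$ for all $k$. This gives $|\omega_k|\le2$, so $\tau_k\ge1-2k\gamma\ge0.96$ in the stated range. Substituting $\tau_k^2\ge1-4k\gamma$ back gives $\omega_k^2\le8(k+1)\gamma\le0.16$. Thus $\tau_k+\omega_k\ge0.56$.

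(b) By (4), $\omega_{k+1}=(1-\alpha^k-2\gamma)\omega_k-\gamma\tau_k$. Put $\delta_k=\max\{|\omega_k|,|\tau_k-1|\}$. Then $\delta_0=0$ and $1+\delta_{k+1}\le(1+3\gamma)(1+\delta_k)$. In the stated range, $\delta_k\le e^{0.06}-1<1/4$. $\square$

The instance satisfies A1 for every $L\ge\mu$. To make the bound $L$ tight, append a coordinate with curvature $L$ and zero data. That coordinate stays at zero.

### 4.3 Average consensus with prescribed weights

The constant $2$ in Theorem 4.2(b) cannot be increased.

**Theorem 4.3.** *Let $\eta>0$ and $\bar\alpha>2$. There is $C=C(\eta,\bar\alpha)$ with the following property. For each $\gamma\in(0,1/2]$ there is a sequence of common steps in $(0,\bar\alpha/\mu]$, with period*

$$N\le C\gamma^{-1/2-\eta},$$

*such that $\varepsilon_{jN}\le C2^{-j}\varepsilon_0$. This holds for every network satisfying A2 and A3 with gap at least $\gamma$, all costs $f_i(y)=\frac\mu2\|y-y_i\|^2$ (with $L=\mu$), and every $x^0$.*

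The exponent $1/2$ cannot be lowered, because a path with uniform weights has diameter of order $\gamma^{-1/2}$.

Normalize $\mu=1$. On an eigenspace of $\Lambda$ with eigenvalue $s$, the step $\alpha=1-c$ acts on $(u,t)$ by the matrix

$$M_c(s)=\begin{pmatrix}c-2s&s\\-s&1\end{pmatrix}.$$

Let $E=\operatorname{diag}(0,1)$. We first show that a short block of steps can apply a polynomial filter at any small scale.

**Lemma 4.1.** *Let $1<a\le2$ and $p(z)=1+p_2z^2+\dots+p_mz^m$, with $p_2,\dots,p_m$ real and nonzero. Let $\ell$ be a sufficiently large even integer, and put $\theta=a^{-\ell}$. There is a block of at most $2m\ell$ steps in $[0,1+a]$, including a step equal to $1$, whose matrix $G_\theta(s)$ satisfies*

$$\|G_\theta(s)-p(z)E\|\le C(a,p)\,\ell s\,(1+z)^m,\qquad z=s/\theta,\quad0\le s\le1/\ell.$$

**Proof.** The matrix $M_{-a}(0)$ has simple eigenvalues $-a$ and $1$. For small $s$ they become $-a+O(s)$ and $1+O(s^2)$. Their spectral projectors are $vw^T$ and $E+O(s)$, where

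$$v=\Big(1,\frac s{1+a}\Big)^T+O(s^2),\qquad w=\Big(1,-\frac s{1+a}\Big)^T+O(s^2).$$

For $j\le2\ell$ and $s\le1/\ell$ we therefore have

$$M_{-a}^j=(-a)^j(1+O(\ell s))\,vw^T+E+O(s).$$

With $\varrho=a/(1+a)$ and $|c|\le1$, direct multiplication gives

$$M_0v=-s(2,\varrho)^T+O(s^2),\quad w^TM_0^2=s(0,\varrho)+O(s^2),\quad w^TM_c=(c,0)+O(s).$$

Given $g\ne0$, choose $j=\ell+O(1)$ and $1/a<|c|\le1$ with $c(-a)^j=g/\theta$. Up to errors $O(\ell s(1+z))$,

$$M_{-a}^\ell M_0^2\approx\begin{pmatrix}0&\varrho z\\0&1\end{pmatrix},\qquad M_0M_{-a}^jM_c\approx\begin{pmatrix}-2gz&0\\-\varrho gz&1\end{pmatrix},\qquad M_0\approx E.$$

Apply the first of these once, then the second with $g=g_1,\dots,g_{m-1}$, and then the third. The product of the approximating matrices is

$$\Big(1+\frac{\varrho^2}2\sum_{l=1}^{m-1}z^{l+1}\prod_{i\le l}(-2g_i)\Big)E.$$

The $g_i$ can be chosen successively to make this equal to $p(z)E$. Apart from the last, bounded factor, there are $m$ factors of norm $O(1+z)$. The last factor has error $O(s)$. Replacing the factors one at a time gives the error bound. $\square$

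**Proof of Theorem 4.3.** As in the schedules of [1, 3], we combine many scales and use the more aggressive blocks less often.

*The filter.* Let $a=\min\{\bar\alpha-1,2\}$, and let $b$ be a large even power of $a$. Let $q$ be the Chebyshev polynomial of degree $\lceil2\sqrt b\rceil$ for $[1,b]$. Put $p=1-(1-q)^2$, of degree $m=2\lceil2\sqrt b\rceil$.

The coefficients of $q$ are nonzero and alternate in sign, so $p$ satisfies the hypothesis of Lemma 4.1. By (5) and the location of the roots of $q$,

$$|p|\le1\ \text{on }[0,1],\qquad|p|\le0.08\ \text{on }[1,b],\qquad|p(z)|\le3z^m\ \text{for }z\ge1.$$

Put $A=4\ln4/\ln a$ and $\nu=\lceil8Am\ln b\rceil$. Fix $b$ so large that $4\le\nu\le\min\{b/2,b^{1/2+\eta}\}$.

There is $\theta_*>0$ such that, for $\theta=a^{-\ell}\le\theta_*$ and $s\le1/2$,

$$\ln\|G_\theta(s)\|\le\begin{cases}z/b^2,&z\le1,\\-2,&1\le z\le b,\\Am\ln z,&z\ge b.\end{cases}\tag{9}$$

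The first two cases follow from the lemma, since $\ell\theta\to0$. In the third case, if $s\le\sqrt\theta$, the lemma gives $\|G_\theta\|\le4z^m\le z^{Am}$. If $s>\sqrt\theta$, then $z>\theta^{-1/2}$. Each step has norm at most $4$, so $\|G_\theta\|\le4^{2m\ell}\le z^{Am}$.

*A sweep over the scales.* By decreasing $\gamma$ we may assume $\gamma\le\theta_*$. Let $\theta_0$ be the largest even power of $1/a$ not exceeding $\gamma$. Put $\theta_j=b^j\theta_0$, and let $r$ be the first index with $\theta_r>\theta_*$. A *sweep* applies the block $G_{\theta_j}$ exactly $\nu^j$ times, for each $j=0,\dots,r-1$.

Let $s\le1/2$ lie in $[\theta_j,\theta_{j+1}]$ with $j<r$. By (9), the logarithm of the norm of a sweep is at most

$$-2\nu^j+\sum_{i>j}\nu^ib^{j-1-i}+Am\ln b\sum_{i<j}\nu^i(j+1-i)\le\nu^j\Big(-2+\frac1b+\frac{4Am\ln b}\nu\Big)\le-1.$$

Block $j$ has length $O(r-j)$, with a constant depending on $\eta$ and $\bar\alpha$. Hence a sweep has length $N_1=O(\nu^r)$. Since $b^r=O(1/\gamma)$, we get $N_1=O(\gamma^{-1/2-\eta})$.

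*The period.* A period consists of three sweeps followed by $N_2$ zero steps. The matrix $M_1(s)-(1-s)I$ is nilpotent and has norm $2s$. Therefore

$$\|M_1(s)^{N_2}\|\le(1+4N_2s)e^{-N_2s}\le4e^{-N_2s/2}.$$

For $\gamma\le s\le\theta_r$, the period has norm at most $4e^{-3}<1/4$. For $s\ge\theta_r$, its norm is at most $4^{3N_1+1}e^{-N_2\theta_*/2}$. This is below $1/4$ for a suitable $N_2=O(N_1)$. On the eigenspace $s=0$ we have $t=0$, and a step equal to $1$ annihilates $u$.

By continuity, uniform in $s$, the zero steps can be replaced by small positive ones while the norm stays at most $1/2$. Finally, $\varepsilon_k$ and $\|(u^k,t^k)\|$ agree up to absolute constants. $\square$

### 4.4 General costs on networks with bottlenecks

A periodic long step is known to help centralized gradient descent when the Hessian spectrum has two clusters [13]. Here the clusters belong to the network, and the costs need only satisfy A1. We use two consecutive long steps. The first reverses the tracker, and the second amplifies it.

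**Theorem 4.4.** *There are absolute constants $C_0,C$ for which the following holds. Let A1–A3 hold, and let the nonzero eigenvalues of $\Lambda$ lie in $[\gamma,K\gamma]\cup[\rho,1/2]$, where $K\ge1$ and $0<\rho\le1/2$. Put $Q=\kappa K/\rho$ and assume $\gamma\le Q^{-C_0}$. Let*

$$T=\big\lceil\max\{64\kappa,16\rho^{-2}\}\ln(1/\gamma)\big\rceil.$$

*Let all nodes repeat $T$ steps of size $1/(4L)$, followed by the two steps*

$$\frac1{4L}+\frac2\mu,\qquad\frac1{4L}+\frac1{32L\kappa^2K^2\gamma^2}.$$

*Then, for every $x^0$ and $j\ge0$,*

$$\varepsilon_{T+j(T+2)}\le Q^C\Big(1-\frac1{16\kappa^2K^2}\Big)^j\varepsilon_0.$$

**Proof.** Normalize $L=1$ and put $\alpha=1/4$. In this proof, $O(\cdot)$ hides factors bounded by a fixed power of $Q\ge2$. These powers do not depend on $C_0$, which is chosen last. The letter $H$ denotes an average of $\nabla^2F$ along a segment, so $I/\kappa\preceq H\preceq I$.

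*Slow and fast variables.* Define

$$G(e)=F(x^*+e)-F(x^*)-\langle\nabla F(x^*),e\rangle+\frac{\langle e,(I-W^2)e\rangle}{2\alpha},\qquad\sigma=t-\frac{W\Lambda e}\alpha.$$

Then $u=\nabla G(e)+\sigma-\Lambda e/\alpha$. By (3), a step of size $\beta$ gives

$$e'=e-\alpha(\nabla G(e)+\sigma)-(\beta-\alpha)u,\qquad\sigma'=\sigma+\frac{\Lambda^2e'+(\beta-\alpha)\Lambda u}\alpha.\tag{10}$$

Let $P_s$ and $P_f$ be the spectral projectors of $\Lambda$ for $[\gamma,K\gamma]$ and $[\rho,1/2]$. Put $p=P_s\sigma$. The restriction of $G$ to $\ker P_f$ has Hessian eigenvalues between $1/\kappa$ and $1+8K\gamma\le2$.

For $p$ in the range of $P_s$, define

$$\Psi(p)=-\min_{e\in\ker P_f}\{G(e)+\langle p,e\rangle\}.$$

Let $e(p)$ be the minimizer, and put $\sigma(p)=-\nabla G(e(p))$. By conjugate duality, $\Psi$ is $\frac12$-strongly convex and $\kappa$-smooth, with $\nabla\Psi(p)=-P_se(p)$. Its minimum is $\Psi(0)=0$, so

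$$\|p\|^2/4\le\Psi(p)\le\|\nabla\Psi(p)\|^2.$$

The maps $e(p)$ and $\sigma(p)$ vanish at zero and are $O(1)$-Lipschitz. Optimality of $e(p)$ and $J\sigma=0$ show that $\sigma-\sigma(p)$ lies in the range of $P_f$.

Let $B=\Lambda P_f$, with pseudoinverse $B^+$. Set

$$\hat e=e-e(p),\qquad z=\alpha B^+(\sigma-\sigma(p)),\qquad\zeta^2=\|\hat e\|^2-\|B\hat e\|^2+\|z\|^2.$$

Then $\zeta$ is equivalent to $\|\hat e\|+\|\sigma-\sigma(p)\|$ up to $O(1)$ factors.

*Short steps.* Take $\beta=\alpha$, and first keep the reference point $p$ fixed. By (10), $\hat e'=(W^2-\alpha H)\hat e-Bz$ and $z'=z+B\hat e'$. The standard primal-dual computation, as in [2], gives

$$\|\hat e'\|^2-\|B\hat e'\|^2+\|z'\|^2=\|(W^2-\alpha H)\hat e\|^2+\|z\|^2-\|Bz\|^2.$$

We have $\|Bz\|\ge\rho\|z\|$ and, by A3,

$$0\preceq W^2-\alpha H\preceq(1-\alpha/\kappa)(I-B^2).$$

Hence the right side is at most $(1-r)^2\zeta^2$, where $r=\min\{1/(8\kappa),\rho^2/2\}$. Updating the reference point changes $\zeta$ by $O(\|p'-p\|)$. For large $C_0$ we obtain

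$$\|p'-p\|=O(\gamma^2)(\|p\|+\zeta),\qquad\zeta'\le(1-r/2)\zeta+O(\gamma^2)\|p\|.$$

Consider $T$ short steps, and let $m=\max_{j\le T}\|p_j\|$. Summing these bounds gives

$$\zeta_j\le(1-r/2)^j\zeta_0+O(\gamma^2)m,\qquad\|p_j-p_0\|=O(\gamma^2)(Tm+\zeta_0).$$

Now $\gamma T=O(1)$ and $(1-r/2)^T\le\gamma^4$. For large $C_0$ it follows that $m\le2\|p_0\|+O(\gamma^2)\zeta_0$. Consequently,

$$\|p_0\|+\gamma\zeta_0=O(R)\quad\Longrightarrow\quad\|p_T-p_0\|=O(\gamma R),\quad\zeta_T=O(\gamma^2R).\tag{11}$$

Call a state *$R$-good* if $\Psi(p)\le R^2$ and $\zeta\le\gamma^{3/2}R$. Such a state has error $O(R)$. By (11), the state at time $T$ is $R$-good with $R=O(\varepsilon_0)$.

*Long steps.* Start from an $R$-good state and put

$$w=-\Lambda e(p)/\alpha=4\Lambda\nabla\Psi(p).$$

Then $w=O(\gamma R)$ and $\Lambda w=O(\gamma^2R)$. Also $u=w+O(\gamma^{3/2}R)$ and $\Lambda e=-\alpha w+O(\gamma^{3/2}R)$.

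The first long step, $\beta=\alpha+2\kappa$, gives $e_1-e=-2\kappa w+O(\gamma^{3/2}R)$. Therefore

$$u_1=Wu+H(e_1-e)=-Aw+O(\gamma^{3/2}R),\qquad I\preceq A:=2\kappa H-I\preceq2\kappa I.$$

By (10), $p_1=p+O(\gamma^2R)$.

After the second long step, $e_2$ and $\sigma_2$ are $O(R/\gamma)$. Projecting (10) with $P_s$ gives

$$p_2=p-M\nabla\Psi(p)+O(\gamma^{1/2}R),\qquad M=\frac{\Lambda P_sAP_s\Lambda}{2\kappa^2K^2\gamma^2}.$$

On the range of $P_s$, the symmetric matrix $M$ has eigenvalues in $[1/(2\kappa^2K^2),1/\kappa]$. Since $\Psi$ is $\kappa$-smooth,

$$\Psi(p-M\nabla\Psi(p))\le\Psi(p)-\tfrac12\langle\nabla\Psi(p),M\nabla\Psi(p)\rangle\le\Big(1-\frac1{4\kappa^2K^2}\Big)R^2.$$

We have $\|p_2\|+\gamma\zeta_2=O(R)$, so (11) applies to the next $T$ steps. At their end,

$$\Psi\le\Big(1-\frac1{4\kappa^2K^2}+O(\gamma^{1/2})\Big)R^2,\qquad\zeta=O(\gamma^2R).$$

For large $C_0$, this state is $R'$-good with $R'=(1-1/(16\kappa^2K^2))R$. Induction completes the proof. $\square$

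## 5 Examples

The table compares iteration counts as $n\to\infty$, with $d$, $\kappa$ and the target accuracy fixed. The lower bounds come from Theorem 4.2(a).

| Network | Steps in $[0,1/\mu]$ | Long steps | Costs |
|---|---|---|---|
| Path | $\Omega(n^2)$ | $O(n\log n)$, Theorem 4.1 | quadratic |
| Complete binary tree | $\Omega(n)$ | $O(\log^2n)$, Theorem 4.1 | quadratic |
| Star | $\Omega(n)$ | $O(\log n)$, Theorem 4.4 | A1 |
| Two equal cliques joined by an edge | $\Omega(n^2)$ | $O(\log n)$, Theorem 4.4 | A1 |

The first two lower bounds hold for all weights satisfying A3. On the path, a linear test vector gives $\gamma=O(n^{-2})$. On the tree, the vector equal to $\pm1$ on the two main subtrees gives $\gamma=O(1/n)$. Choosing fixed weights well therefore cannot replace long steps.

In the last two rows, every edge has weight $1/(2n)$. For the star, the nonzero eigenvalues of $\Lambda$ are $1/(2n)$ and $1/2$. For the two cliques, one eigenvalue has order $n^{-2}$, and by interlacing the other nonzero ones lie in $[1/4,1/2]$. In both cases Theorem 4.4 applies with $K=1$ once $n$ is large.

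## 6 Conclusion

The $1/\gamma$ cost of gradient tracking is forced by step-size safeguards, and the recursion itself can do better. With suitable weights and steps built from local spectra, it solves quadratic problems at a speed set by the diameter. With prescribed weights, it nearly attains the Chebyshev order for consensus. When the slow modes form one well-separated cluster, its dependence on the gap is logarithmic for general costs.

These are complexity results in exact arithmetic. We have not quantified $\theta$ in Theorem 4.1 or studied rounding errors, and the schedules produce large intermediate trackers. Some growth is unavoidable: by (3), halving the slowest component of $t$ in $k$ iterations requires $\|u\|$ to reach $1/(2k\gamma)$ times the size of that component. We leave open whether step-sizes can beat $1/\gamma$ for general costs on every network with prescribed weights.
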